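# A Wait-free Chained Queue with Square-Root Step Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a *chained queue*, Enqueue($a$) appends and returns $\varphi(x,a)$, where $x$ is the previously enqueued item and $\varphi$ is a fixed function. For every $\varphi$, we give a deterministic linearizable chained queue for $p$ processes that uses single-word CAS and takes $O(\sqrt p)$ shared-memory steps per operation in the worst case. Local computation is not counted. The queue comes from a universal construction with the same bound for every object whose states and operations fit in $O(1)$ words. Earlier universal constructions known to us need $\Omega(p)$ single-word steps for such objects.

We prove two matching $\Omega(\sqrt p)$ worst-case lower bounds for deterministic implementations. The first holds for words of a sufficiently large logarithmic size, when $\varphi$ is a black box evaluated polynomially many times. The second holds for $\varphi(x,a)=x^3+a$ over $GF(2^w)$ and words of $w\ge 8p\log p$ bits, with unlimited local computation and read, write, CAS, swap and fetch&add instructions.

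## 1 Introduction

Many shared data structures are updated by reading the current state, computing a new one, and installing it with a compare-and-swap (CAS). The queue of Michael and Scott [17] is a standard example. With $p$ processes, one successful CAS can waste the work of all the others, which leads to $\Omega(p)$ steps per operation. This is known as the *CAS retry problem* [19].

Naderibeni and Ruppert [20] showed that queues can avoid this cost. Their linearizable wait-free queue takes $O(\log p)$ steps per enqueue and $O(\log^2 p+\log q)$ steps per dequeue, where $q$ is the queue's size. It merges concurrent operations into *blocks* as they climb a tree. Merging is fast because a few counters summarize the effect of any block.

The older queue, however, has an ability that the new one lacks. Its enqueuer sees the item that will precede its own *before* appending, so it can compute its item from that predecessor at no extra cost. For example, it can extend a hash chain, making the queue tamper-evident. We ask what it costs to keep this ability in a wait-free queue, when blocks need not have short summaries.

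Fix a function $\varphi$. In a *chained queue*, Enqueue($a$) appends $\varphi(x,a)$ and returns it. Here $x$ is the most recently enqueued item, whether or not it has been dequeued, and is initially some value $x_{\rm init}$. Dequeue removes and returns the oldest item, or returns null if the queue is empty.

We show that $O(\sqrt p)$ steps per operation suffice in the worst case, for every $\varphi$. The same bound holds for every *small object*, meaning a deterministic sequential object whose states and operation descriptions fit in $O(1)$ words. Thus any CAS loop that updates a word as a function of that word and an $O(1)$-word argument has a wait-free replacement taking $O(\sqrt p)$ steps. We know of no earlier universal construction for small objects that takes $o(p)$ single-word steps.

We also show that deterministic chained queues need more than $\sqrt{p/6}$ steps in the worst case, in two settings. Let $w$ be the number of bits in a word and in an item.

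- The implementation treats $\varphi$ as a black box, evaluates it at most $Q$ times per operation, and $w\ge 2\log(8pQ)$. Any single-word instructions that do not depend on $\varphi$ are allowed. Our queue is of this kind, with $Q=O(p)$.
- The implementation is tailored to $\varphi(x,a)=x^3+a$ over $GF(2^w)$ and has unlimited local computation. It uses read, write, CAS, swap and fetch&add, and $w\ge 8p\log p$. For smaller $w$ we obtain $\Omega(\min(\sqrt p,\sqrt{w/\log w}))$.

Logarithms are base 2. A *step* is an access to one shared word. For the upper bounds, we assume that a word can hold an item, a pointer, a process identifier or a count of operations. Local computation is not counted: our operations evaluate the transition function $O(p)$ times and do other local work polynomial in $p$. The queue uses unbounded space. The construction for small objects needs only $O(p^2)$ words, given a safe garbage collector.

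Our algorithm allows many retries but makes each one cheap. A process reads about $\sqrt p$ pending operations and tries to apply them with one CAS. Different processes choose their batches along different low-degree curves in a finite plane. The winner of a CAS therefore removes only a constant number of operations from a loser's batch, and the loser can retry with the rest without reading them again.

## 2 Related Work

*Objects with Short Summaries.* Polylogarithmic implementations are known for fetch&increment [6], queues [20] and deques [3]. Chandra, Jayanti and Tan [4] gave a polylogarithmic construction for *closed* objects, in which two operations can be combined into one. These results all depend on the semantics of the operations. Theorem 17 shows that no polylogarithmic bound independent of the word size holds for all one-word objects.

*Universal Constructions.* Herlihy's constructions [10, 11] introduced announcing operations, helping them in rotation and applying them in batches. We use all three ideas. His constructions take $\Omega(p)$ steps, and the bounds of recent ones are still linear in $p$ or in the contention [8, 9]. The construction of Afek, Dauber and Touitou [1], as modified by Jayanti [12], takes $O(\log p)$ steps, and that of Fatourou and Kallimanis [7] takes $O(1)$. Both require a word that holds the descriptions of $p$ operations, which is impossible when each argument fills a word.

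*Lower Bounds.* Jayanti [12] proved an $\Omega(\log p)$ step bound for queues and other objects built from load-linked/store-conditional. He also proved that oblivious universal constructions need $\Omega(p)$ *local* time [13]. Our upper bound shows that, for small objects, this does not carry over to shared-memory steps. Linear lower bounds are known for weaker primitives [14] and when memory stalls are counted [5]. We know of no earlier superlogarithmic step bound for a one-word object implemented from CAS with unrestricted space.

*Techniques.* Graphs of polynomials are a classical source of sets with small intersections (see [21]). Anderson and Woll [2] and Malewicz, Russell and Shvartsman [16] used schedules with little overlap to reduce duplicated work. Our Stamp routine follows the timestamping idea of Wei et al. [23] and resembles the way the *super* field is set in [20]. Section 6.3 draws on cell-probe lower bounds for polynomial evaluation [15, 18] and on cell sampling [22]. None of our proofs depends on a cited result.

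## 3 Implementation

### 3.1 Overview

We first implement an arbitrary small object with initial state $s_0$. Section 5.2 derives the chained queue. The processes are $0,\dots,p-1$, where $p\ge2$. Let $b$ be the least power of two with $b^2\ge p$, so $b<2\sqrt p$.

Processes use CAS to append *blocks* to a shared sequence. A block contains the operation that created it, which we say *owns* it, and at most $b$ operations that it helps. It also stores the state after those operations.

The sequence is divided into *sweeps*. Each block *covers* some processes, and each process is covered by exactly one block of a complete sweep. An announced operation is given a *due sweep*. If it has not already installed a block of its own, the block that covers its process in that sweep applies it.

A sweep will have $O(b)$ blocks, so an operation fails $O(b)$ times. Reading a new batch after each failure would cost $\Theta(p)$ steps in total. We choose the covered sets so that a process rarely needs a new batch.

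### 3.2 Choosing Whom to Help

*Position* $(t,j)$ holds the $j$th block of sweep $t$. At a position, let $U$ be the set of processes not covered by earlier blocks of the same sweep. The sweep is *complete* when all processes are covered, and the next position is then $(t+1,1)$.

The *level* $K$ of a position is 0 if $|U|\le b$. Otherwise, it is the least power of two with $K^2\ge|U|$. A *stage* is a maximal run of positions of one sweep that have the same level. Let $R$ be the value of $U$ at the stage's first position.

In a stage of level $K>0$, every position satisfies
$$K^2/4<|U|\le K^2,\qquad K\le b,\qquad K^4>b^2\ge p. \tag{1}$$
Fix an ordering of the field $GF(K)$. Identify the elements of $R$, in increasing order, with the first $|R|$ points of $GF(K)^2$. By (1), process $i$ can be written with four base-$K$ digits $i_1,\dots,i_4$, which we regard as field elements. Define
$$g_i(X)=i_1X+i_2X^2+i_3X^3+i_4X^4,$$
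$$\mathit{Share}(i,\gamma)=R\cap\{(x,\,g_i(x)+\gamma):x\in GF(K)\}\quad\text{for }\gamma\in GF(K).$$
In a stage of level 0, the only index is $\gamma=0$, and $\mathit{Share}(i,0)=R$. In both cases a share has at most $b$ elements.

A block created by process $i$ records an index $\gamma$, and it covers $\mathit{Share}(i,\gamma)\cap U$. So a process that scans a sweep from its beginning can maintain $U$, $K$ and $R$ locally by reading $O(1)$ words per block.

### 3.3 Linearization Ordering

A block $B$ has four fields: its owner $B.op$, its index $B.\gamma$, a pointer $B.list$ to an array of operations, and $B.state$. A process reuses its list across attempts, so some entries may be out of date. We define $\mathit{Ops}(B)$ to consist of the operations $x$ in $B.list$, in order, such that

1. $B$ covers the process of $x$, and
2. $x$ owns neither $B$ nor any earlier block,

followed by $B.op$. If the installed blocks are $B_1,B_2,\dots$, the linearization ordering is
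$$L=\mathit{Ops}(B_1)\cdot \mathit{Ops}(B_2)\cdots.$$

### 3.4 Details of the Implementation

An Op object holds a process identifier and an operation description. Op objects are compared by address. A Ticket holds a pointer *op* and a field *due*. Apart from *due*, no field of an Op, Ticket, list or block changes once the object is published.

The shared variables are *sweep*, initially 1, and the arrays *announce* and *blocks*, initially null. In the code, $U$, $K$ and *Share* refer to the process's current position $(t,j)$.

```
 1 Apply(a)                                      ▷ code for process i
 2   op := new Op(i, a)
 3   tk := new Ticket(op, null);  announce[i] := tk
 4   D := Stamp(tk)
 5   (t, j) := (max(1, D−2), 1);  s := s0;  done := ∅
 6   loop
 7     if blocks[t][j] = null then
 8       if op has not called Gather in this stage
            or |Share(i, γ) ∩ U| ≤ K/8 then
 9         (γ, list) := Gather(t)
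10       new := new Block(op, γ, list), whose state is the
                result of applying Ops(new) to s
11       CAS(blocks[t][j], null, new)
12     B := blocks[t][j]
13     if B.op = op or (t = D and B covers i) then
14       return op's response when Ops(B) is applied to s
15     s := B.state;  done := done ∪ {B.op};  j := j+1
16     if B completes sweep t then
17       CAS(sweep, t, t+1);  (t, j) := (t+1, 1)

18 Stamp(tk)
19   u := sweep;  CAS(tk.due, null, u+1);  return tk.due

20 Gather(t)
21   choose γ maximizing |Share(i, γ) ∩ U|;  list := empty
22   for each k in Share(i, γ) ∩ U do
23     tk := announce[k]
24     if tk ≠ null and Stamp(tk) = t then append tk.op to list
25   write list to a new shared array;  return (γ, that array)
```

Lines 10 and 14 use the local set *done* to test whether an operation owns an earlier block. Gather keeps a local copy of its list and of the Op objects in it, so line 10 takes $O(1)$ steps. An operation reads another process's list only once, at line 14.

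## 4 Proof of Correctness

We first show that the local computations agree with Section 3.3. We then show that each operation is applied at most once, between its invocation and response.

### 4.1 Basic Properties

**Invariant 1.**

- (a) The variable *sweep* never decreases, and all sweeps with smaller numbers are complete.
- (b) While a process's position is in sweep $t$, we have $\mathit{sweep}\ge t$.
- (c) An operation with due sweep $D$ executes lines 8–11 only in sweep $D-1$ or $D$. Unless its position is $(1,1)$, it has then read the preceding block.

*Proof.* Only line 17 changes *sweep*, from $t$ to $t+1$ after sweep $t$ is complete. This gives (a).

After line 4, $\mathit{sweep}\ge D-1\ge1$, so (b) holds at line 5. If $\mathit{sweep}\ge t$ before the CAS at line 17, then $\mathit{sweep}\ge t+1$ after it. This gives (b).

For (c), an operation starts at $(1,1)$ if $D=2$. Otherwise it starts in sweep $D-2$, which is complete by (a). It advances one block at a time and never passes the block of sweep $D$ that covers its process. ∎

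In particular, blocks are installed in order of position. From now on, "block" means an installed block.

**Observation 2.** An operation with due sweep $D$ is announced before *sweep* reaches $D$.

*Proof.* Stamp is called only on tickets that have been announced. The call that sets *due* reads $D-1$ from *sweep*. ∎

**Lemma 3.** Lines 10 and 14 compute *Ops* correctly. When they are executed, $s$ is the state produced by applying the operations of all earlier blocks to $s_0$ in the order $L$.

*Proof.* By Invariant 1(c) and the test at line 13, both lines run only with $t\in\{D-1,D\}$. The list in question was gathered in sweep $t$, so each operation in it has due sweep $t$. Such an operation can own a block only in sweep $t-1$ or $t$. The caller has scanned all earlier blocks of these sweeps, so *done* gives the correct answer.

The claim about $s$ follows by induction on the position. At $(1,1)$ we have $s=s_0$. At any other position, $s$ is the *state* field of the preceding block, which was computed at line 10. ∎

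### 4.2 Helping

Let $op$ be an operation of process $i$ with due sweep $D$. Its *home* is the first block, if any, that is owned by $op$ or that covers $i$ in sweep $D$. By line 13, $op$ never advances past its home and returns only on reaching it.

**Lemma 4.** If $op$ has a home $H$, it appears exactly once in $L$, within $\mathit{Ops}(H)$. Otherwise it does not appear in $L$.

*Proof.* The operation can own no block other than its home. It can be taken from a block's list only if that block is in sweep $D$ and covers $i$. There is at most one such block; call it $X$. If $op$ has no home, it therefore does not appear.

Suppose $op$ owns $H$. Then $X$, if it exists, is $H$ or a later block. Condition 2 of Section 3.3 excludes $op$ from the part of $\mathit{Ops}(X)$ taken from the list. So $op$ appears exactly once.

Otherwise $H=X$, and $op$ owns no block. It remains to show that $op\in X.list$. The Gather that built this list ran in $X$'s stage with index $X.\gamma$. Since $U$ only shrinks during a sweep and $X$ covers $i$, that Gather read $announce[i]$.

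By Invariant 1(b) and Observation 2, this read came after $op$ was announced. It also came before $X$ was installed, and hence before $op$ returned. So it found $op$'s ticket, Stamp returned $D$, and $op$ was added to the list. ∎

### 4.3 Linearizability

**Theorem 5.** Apply is a linearizable implementation of the small object.

*Proof.* Every operation in $L$ has a due sweep. By Lemma 4, $L$ has no repetitions and contains every completed operation. Each operation in $\mathit{Ops}(B)$ is invoked before $B$ is installed and cannot return until afterwards. Blocks are installed in order, so $L$ respects the real-time order of operations. By Lemma 3, each operation returns the response it has in $L$. ∎

## 5 Analysis

### 5.1 Small Objects

**Lemma 6.** At a position of level $K>0$:

- (a) every process $i$ has an index $\gamma$ with $|\mathit{Share}(i,\gamma)\cap U|>K/4$;
- (b) shares of two different processes have at most 4 elements in common.

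*Proof.* The $K$ shares of $i$ partition $R\supseteq U$, and $|U|>K^2/4$. This gives (a).

If $i\ne i'$, then $g_i-g_{i'}$ is nonzero and has no constant term. So $g_i+\gamma-g_{i'}-\gamma'$ is a nonzero polynomial of degree at most 4. It has at most 4 roots, which gives (b). ∎

**Lemma 7.** A stage of level $K>0$ has fewer than $8K$ blocks. A sweep has at most $16b$ blocks.

*Proof.* By line 8 and Lemma 6(a), each block of the stage covers more than $K/8$ of the at most $K^2$ processes in $R$.

Levels never increase during a sweep. So the positive levels of its stages are distinct powers of two, with sum at most $2b-2$. The stage of level 0 has one block. ∎

The next lemma shows that retries are cheap.

**Lemma 8.** An operation takes $O(b)$ steps in calls to Gather during one sweep.

*Proof.* Consider two consecutive calls by an operation $op$ of process $i$ in a stage of level $K>0$. At the first call, the chosen share has more than $K/4$ elements of $U$. At the second, it has at most $K/8$.

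The blocks that $op$ passes between the calls were installed after $op$ began, because $op$ found the first of their positions empty. None is owned by $op$, since $op$ has not returned. So all were created by other processes.

By Lemma 6(b), each of these blocks covers at most 4 elements of the share. Hence there are more than $K/32$ of them. By Lemma 7, $op$ makes at most 256 calls in the stage, and each takes $O(K)$ steps.

The levels of the stages sum to less than $2b$. There is at most one further call, at level 0, and it takes $O(b)$ steps. ∎

**Theorem 9.** Every small object has a deterministic, linearizable, wait-free implementation from read, write and single-word CAS in which each operation takes $O(\sqrt p)$ steps. The transition function is used as a black box and is evaluated $O(p)$ times per operation.

*Proof.* An operation visits at most three sweeps, so it performs at most $48b$ iterations by Lemma 7. Apart from lines 9 and 14, each iteration takes $O(1)$ steps. Line 9 takes $O(b)$ steps in total by Lemma 8. Line 14 runs once and takes $O(b)$ steps. Each execution of line 10 or 14 evaluates at most $b+1$ transitions. ∎

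**Proposition 10.** Given a safe garbage collector, Theorem 9 holds with $O(p^2)$ reachable words.

*Proof.* Store each sweep in its own array of $16b$ entries. Let *sweep* point to an immutable *window* that holds the current number $t$ and pointers to the arrays of sweeps $t-1$, $t$ and $t+1$. Stamp stores a pointer to this window in *due*, representing the due sweep $t+1$. An operation needs only the three arrays of its own window.

At line 17, a process reads the current window. If its number is $t$, the process uses CAS to replace it by the next window, which has one new empty array. This simulates the original CAS in $O(b)$ steps and happens at most twice per operation.

Blocks point only to lists and Op objects, and neither leads to a ticket or window. So $O(p)$ windows are reachable, and each reaches $O(b^2)$ words. Each process holds $O(b)$ further shared words. ∎

### 5.2 The Chained Queue

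**Theorem 11.** For every $\varphi$, the chained queue has a deterministic, linearizable, wait-free implementation from read, write and single-word CAS, using unbounded space. Each operation takes $O(\sqrt p)$ steps and makes $O(p)$ black-box evaluations of $\varphi$.

*Proof.* Apply the construction of Section 3 to the state $(x,e,d)$. Here $x$ is the last item enqueued, $e$ counts enqueues and $d$ counts non-null dequeues. Enqueue($a$) replaces $x$ by $\varphi(x,a)$, increments $e$ and returns the new $x$. Dequeue returns null if $d=e$. Otherwise it increments $d$ and obtains the new value $r$ of $d$. By Theorems 5 and 9, it suffices to find the $r$th enqueued item in $O(b)$ more steps.

Give each block $Y$ two more fields: the state before $Y$, and the position *prev* of the last earlier block containing an enqueue. The creator obtains both from the preceding block. Write $e^-(Y)$ and $e^+(Y)$ for the values of $e$ before and after $Y$.

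Let $G=b+1$. The interval $(e^-(Y),e^+(Y)]$ contains at most one multiple $kG$ of $G$. If it does, every process that reads $Y$ at line 12 immediately writes $Y$'s position into a shared entry $mark[k]$.

Suppose a dequeue obtains $r$ at its home $H$. It has written any mark belonging to $H$. By Invariant 1(c), the marks of all earlier blocks have also been written. Let $k=\lceil r/G\rceil$. The dequeue starts at the block given by $mark[k]$ if $kG\le e^+(H)$, and at $H$ otherwise. In both cases the starting block $Y$ satisfies $e^+(Y)\ge r$ and $e^-(Y)<r+G$.

While $e^-(Y)\ge r$, the dequeue follows *prev*. Each move preserves $e^+(Y)\ge r$ and decreases $e^-(Y)$. After at most $G$ moves, $Y$ contains the $r$th enqueue.

Let $t$ be $Y$'s sweep. The dequeue scans from the start of sweep $\max(1,t-1)$ to $Y$ and computes $\mathit{Ops}(Y)$, as in Lemma 3. Applying these operations to the state before $Y$ yields the item. All of this takes $O(b)$ steps and $O(b)$ evaluations. ∎

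## 6 Lower Bounds

Let $W=\{0,1\}^w$ and $N=2^w$. Items and arguments belong to $W$. There may be infinitely many shared words, each holding an element of $W$. A step applies an instruction to one word and returns its previous value. Implementations are deterministic and linearizable.

We use only enqueues, at most one per process. So both bounds also apply to a single word with the operation "replace $x$ by $\varphi(x,a)$ and return the result".

### 6.1 The Schedule

Suppose every enqueue takes at most $T\ge1$ steps, and $p\ge6T^2$. Let $m=4T^2$. Choose $m$ *workers* with arguments $a_1,\dots,a_m$, and $T+1$ other processes $P_0,\dots,P_T$ with arguments $c_0,\dots,c_T$.

First, $P_0$ performs its enqueue alone, and then the workers are invoked. For $r=1,\dots,T$, each unfinished worker takes one step in a fixed order, which we call *round* $r$, and then $P_r$ performs its enqueue alone. Let $x_r$ be the response of $P_r$.

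**Observation 12.**

- (a) The instructions, addresses and operands that the workers use in round $r$ do not depend on $c_{r-1}$.
- (b) In every linearization, $P_0$ is first, $P_T$ is last, and for some $r$ at least $4T$ workers lie between $P_{r-1}$ and $P_r$.

*Proof.* A worker's $r$th step is determined by its argument and its earlier steps, which all precede $P_{r-1}$. For (b), the $4T^2$ workers start after $P_0$ ends and finish before $P_T$ starts. They are divided among $T$ gaps. ∎

The processes $P_{r-1}$ and $P_r$ together see only $2T$ words. We show that this is too little to account for $4T$ workers.

### 6.2 Black-Box Implementations

A *black-box* implementation is a single algorithm that is correct for every $\varphi:W^2\to W$. Its initial configuration and its instructions do not depend on $\varphi$, but the instructions are otherwise arbitrary. Processes learn about $\varphi$ only by evaluating it locally.

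**Theorem 13.** Let $p\ge6$ and $Q\ge1$. Suppose a black-box chained queue makes at most $Q$ evaluations per operation and $w\ge2\log(8pQ)$. Then, for some $\varphi$, some enqueue takes more than $\sqrt{p/6}$ steps.

*Proof.* Suppose not, and use the schedule with $T=\lfloor\sqrt{p/6}\rfloor$. Choose $\varphi$ and all arguments independently and uniformly at random.

Let $E_r$ be the evaluations that workers make after taking exactly $r-1$ steps. List all evaluations in the order
$$E_1,\ P_0,\ E_2,\ P_1,\ \dots,\ E_{T+1},\ P_T,$$
where $P_r$ stands for the evaluations of that process. Each evaluated point is determined by the arguments and the earlier results in the list. The part of the list before $P_r$ does not depend on $c_r$. The list has at most $n=pQ$ entries.

Call the outcome *fresh* if both of the following hold.

- (i) The first evaluation of each point has a result that differs from $x_{\rm init}$, from all earlier results, and from the first coordinates of this and all earlier points.
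- (ii) For each $r$, no point listed before $P_r$ has second coordinate $c_r$.

Freshness fails with probability at most $(2n^2+(T+1)n)/N\le 3/64$.

*Claim.* In a fresh outcome, there are an $r$ and $4T$ workers whose arguments all occur as second coordinates of points evaluated by $P_{r-1}$ or $P_r$.

*Proof of Claim.* View an evaluated point $(x,a)$ as an edge from $x$ to $\varphi(x,a)$ with label $a$. By (i), each value has at most one incoming edge and $x_{\rm init}$ has none. So there is at most one walk from $x_{\rm init}$ to any value.

Consider any execution with at most $n$ evaluations in which $P_r$ returns $x_r$. Choose $z\ne x_r$ that is not the first coordinate of an evaluated point. Change $\varphi$ to equal $z$ at all unevaluated points. The execution is unchanged, so it is linearizable for the changed function. If an operation linearized no later than $P_r$ used an unevaluated point, then every item from there on would be $z$, including $P_r$'s. Hence, up to $P_r$, the linearization follows edges evaluated in that execution.

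Apply this to the whole execution and $P_T$. By Observation 12(b), for some $r$ the walk to $x_r$ ends with an edge labelled $c_{r-1}$, then the edges of at least $4T$ workers, and then an edge labelled $c_r$. By (ii), the first of these edges does not occur in the list before $P_{r-1}$. By (i), neither does any later one.

Now apply it to the execution that ends when $P_r$ returns and in which workers stop immediately after their steps in round $r$. Its evaluations are $E_1,\dots,E_r$ and $P_0,\dots,P_r$. The walk to $x_r$ is unique, so the edges above are among these evaluations. All of these groups except $P_{r-1}$ and $P_r$ are listed before $P_{r-1}$. This proves the claim. ◇

Fix $r$, $\varphi$ and $c_0,\dots,c_T$. The evaluations of $P_{r-1}$ and $P_r$ are determined by the at most $2T$ words their steps return. Over all such words, at most $N^{2T}(2Q)^{4T}$ sequences of length $4T$ can be formed from their second coordinates. This set of sequences does not depend on the workers' arguments. The probability that the arguments of some $4T$ distinct workers form one of them is at most
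$$m^{4T}\,\frac{N^{2T}(2Q)^{4T}}{N^{4T}}=\Big(\frac{4m^2Q^2}{N}\Big)^{2T}\le16^{-2T}.$$
By the claim, the outcome is fresh with probability at most $T\cdot16^{-2T}<61/64$, a contradiction. ∎

### 6.3 An Explicit Function

Identify $W$ with $GF(2^w)$ and let $\varphi(x,a)=x^3+a$. The implementation may now depend on $\varphi$ in any way. Its instructions are read, write, CAS, swap and fetch&add, where fetch&add is integer addition modulo $2^w$. Throughout this section, assume $N>m^{12m}$ and let $\varepsilon=m^{-5m}$.

For a sequence $\alpha=(\alpha_0,\dots,\alpha_\ell)$ of field elements, define a polynomial $h_\alpha$ by
$$h_{(\alpha_0)}=X+\alpha_0,\qquad h_{(\alpha_0,\dots,\alpha_\ell)}=h_{(\alpha_0,\dots,\alpha_{\ell-1})}^{\,3}+\alpha_\ell .$$
It is monic of degree $3^\ell$. The next lemma says that sequences of enqueues have no short summaries.

**Lemma 14.** Distinct sequences give distinct polynomials.

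*Proof.* The degree determines $\ell$, and the case $\ell=0$ is clear. Suppose $f^3+a=g^3+a'$, where $f$ and $g$ are monic of the same positive degree. Then $(f-g)(f^2+fg+g^2)$ is constant. In characteristic 2, the second factor is monic of positive degree. So $f=g$ and $a=a'$, and the claim follows by induction. ∎

Fix $r\in\{1,\dots,T\}$ and all of $c_0,\dots,c_T$ except $c=c_{r-1}$. We describe how $x_r$ can depend on $c$.

An *adjustment* to a word is either "set to $v$" or "add $v$ modulo $2^w$". A *script* is a sequence of $2T$ adjustments, $T$ for each of $P_{r-1}$ and $P_r$. There are $(2N)^{2T}$ scripts.

A script $\tau$ defines a function $y_\tau:W\to W$ by the following simulation. Start from the initial memory. Run $P_{r-1}$ with argument $c$, and then run $P_r$ with argument $c_r$. Before each step, apply that process's next adjustment to the word about to be accessed. Let $y_\tau(c)$ be $P_r$'s response, or 0 if either process fails to return within $T$ steps. This function does not depend on the workers' arguments.

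**Lemma 15.** For each choice of the workers' arguments, there is a set $S$ of at most $m^{2m}$ scripts such that, for every $c$, some $\tau\in S$ has $x_r=y_\tau(c)$.

*Proof.* Let $C$ be the configuration just before $P_{r-1}$ starts. Let $Z$ be the set of words accessed before $C$ or in round $r$. Then $|Z|\le(m+T+1)T\le6T^3$. By Observation 12(a), $C$, $Z$ and the instructions of round $r$ do not depend on $c$.

We choose adjustments so that each simulated step sees the value it sees in the real execution. For a word outside $Z$, or one that the same process has already accessed, "add 0" suffices. For the first access by $P_{r-1}$ to $z\in Z$, set $z$ to its value in $C$. For the first access by $P_r$ to $z\in Z$, there are three cases.

1. $P_{r-1}$ did not access $z$. Set $z$ to the value obtained by applying round $r$ to its value in $C$.
2. $P_{r-1}$ accessed $z$, and round $r$ has no write, swap or successful CAS on $z$. Add the sum of the round's fetch&add operands on $z$.
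3. $P_{r-1}$ accessed $z$, and some worker performs a write, swap or successful CAS on $z$ in round $r$. After that step, $z$ holds an operand of that worker. So the value of $z$ after the round is determined by the worker's identity. Set $z$ to this value.

Which case occurs may depend on $c$. However, all these adjustments come from a set that does not depend on $c$, of size at most $1+3|Z|+m\le m^3$. They form at most $m^{6T}\le m^{2m}$ scripts. ∎

Say that $\tau$ *matches* a sequence $\alpha$ of at most $m+2$ elements if $y_\tau(c)=h_\alpha(c)$ for at least $\varepsilon N$ values of $c$. The following is a standard list-decoding count.

**Lemma 16.** Each script matches fewer than $2/\varepsilon$ sequences.

*Proof.* Suppose a script matches $2/\varepsilon$ sequences. By Lemma 14, any two of their polynomials agree on at most $3^{m+1}$ points. By inclusion–exclusion, the union of their sets of agreement with $y_\tau$ has size at least
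$$2N-\frac{2}{\varepsilon^{2}}\,3^{m+1}\ \ge\ 2N-m^{12m}\ >\ N,$$
which is impossible. ∎

**Theorem 17.** Let $T\ge1$ be an integer with $p\ge6T^2$ and $w>48T^2\log(4T^2)$. Consider any deterministic linearizable chained queue for $\varphi(x,a)=x^3+a$ over $GF(2^w)$, built from read, write, CAS, swap and fetch&add on $w$-bit words. Then some enqueue takes more than $T$ steps.

*Proof.* Suppose not, and use the schedule with independent, uniformly random arguments. The bound on $w$ says that $N>m^{12m}$.

Call round $r$ *heavy* if there is a sequence $\sigma$ of at least $4T$ distinct workers such that applying their enqueues and then Enqueue($c_r$), starting from $x_{r-1}$, produces $x_r$. By Observation 12(b), some round is always heavy. We show that each round is heavy with probability at most $2m^{-m}$. Since $2Tm^{-m}<1$, this is a contradiction.

Fix $r$ and all $c_j$ with $j\ne r-1$, as above. Call the workers' arguments *exceptional* if some script matches a sequence $\alpha$ in which $\alpha_1,\dots,\alpha_{2T+1}$ are the arguments of $2T+1$ distinct workers. The set of matched sequences does not depend on these arguments. By Lemma 16, they are exceptional with probability at most
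$$(2N)^{2T}\cdot\frac2\varepsilon\cdot\frac{m^{2T+1}}{N^{2T+1}}=\frac{(2m)^{2T+1}m^{5m}}{N}\le\frac{m^{7m}}N<m^{-m}.$$

Now fix arguments that are not exceptional, and let $c=c_{r-1}$ vary. By linearizability, $x_{r-1}=c+u$, where $u$ is the cube of the preceding item. If $r=1$, that item is $x_{\rm init}$. Otherwise it is obtained from $x_{r-2}$, which does not depend on $c$, by a sequence of distinct workers. There are at most $3\cdot m!\le m^m$ such sequences. So $u$ lies in a set of size at most $m^m$ that does not depend on $c$.

Suppose $c$ makes round $r$ heavy, with witness $\sigma$. Let $\alpha$ consist of $u$, the arguments of $\sigma$, and $c_r$. Then $\alpha$ lies in a set of at most $m^{2m}$ sequences that does not depend on $c$. By Lemma 15,
$$h_\alpha(c)=x_r=y_\tau(c)\quad\text{for some }\tau\in S.$$
Since $|\sigma|\ge4T\ge2T+1$ and the arguments are not exceptional, $\tau$ does not match $\alpha$. So each pair $(\tau,\alpha)$ accounts for fewer than $\varepsilon N$ values of $c$. The fraction of values of $c$ that make the round heavy is therefore at most $m^{2m}\cdot m^{2m}\cdot\varepsilon=m^{-m}$. ∎

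Taking the largest permitted $T$ gives the bound $\Omega(\min(\sqrt p,\sqrt{w/\log w}))$. If $p\ge6$ and $w\ge8p\log p$, then $T=\lfloor\sqrt{p/6}\rfloor$ is permitted, because $4T^2\le2p/3$. Combining Theorems 11, 13 and 17 gives our main result.

**Corollary 18.** The deterministic worst-case step complexity of a chained queue is $\Theta(\sqrt p)$ in each of the following settings.

- (a) Black-box implementations with at most $Q$ evaluations per operation, where $Q$ is at least a sufficiently large constant times $p$ and $w\ge2\log(8pQ)$.
- (b) Implementations for $x^3+a$ over $GF(2^w)$ from read, write, CAS, swap and fetch&add, where $w\ge8p\log p$.

## 7 Future Directions

Our lower bounds concern the slowest operation. They leave open whether chained queues can have polylogarithmic amortized step complexity.

For an explicit function, our bound is tight only for large words. We do not know an explicit $\varphi$ that needs $p^{\Omega(1)}$ steps when words have $O(\log p)$ bits. It would also be interesting to determine which functions allow polylogarithmic implementations.

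Our construction relies on a process learning the whole new state in $O(1)$ steps after a failed CAS. For an object with a large state, one competing operation can change which words an entire batch must read. Whether every such object with constant-time sequential operations has an implementation with $o(p)$ steps remains open.
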